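\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=30mm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Instance-Optimal Low-Rank Matrix-Response Regression\\ with Heavy-Tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the regression of a $d_1\times d_2$ response on $s$ covariates with low-rank coefficient matrices, and determine how hard it is at every individual parameter. The number of samples needed is the density $\max_F\sum_k\dim(U_k\cap F)/\dim F$ of the column spaces or of the row spaces $U_k$, whichever is larger. For small noise, the local minimax squared error is the noise variance times $\tr V_1\tr V_2-d_1d_2$, where $V_1,V_2$ solve regularized Tyler equations built from these spaces. Both statements hold up to factors in the sample size that are polylogarithmic in the dimensions and the conditioning of the instance, and both limits are attained in polynomial time. The estimator does not know the subspaces and needs no incoherence or sparsity. It requires four moments and a known covariance for the covariates, and two moments for the noise. On an explicit example it recovers the coefficients from $O(\log^2s)$ samples, whereas nuclear norm minimization fails with $s/2$.
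\end{abstract}

\section{Introduction}
Many data sets attach a whole matrix to each subject, such as a brain image or a connectivity table. The basic model for such data is
\begin{equation}\label{model}
Y=\sum_{k=1}^s x_k\Theta_\star^{(k)}+E,\qquad \Theta_\star^{(k)}\in\R^{d_1\times d_2}.
\end{equation}
Subjects are often few, covariates are many, and the data may have heavy tails. The usual remedy is to assume that the coefficient matrices have low rank. One would like to know what this assumption buys. For given coefficient matrices, how many subjects are needed, how small can the error be, and can an efficient algorithm reach these limits?

The existing theory gives rates in terms of the total rank $r=\sum_k\rank\Theta_\star^{(k)}$. Raskutti et al.\ (2019)\cite{RYC} penalized the sum of the nuclear norms and obtained, for Gaussian data, the squared error $r\max\{d_1,d_2,\log s\}/n$ once this quantity is small. Kong et al.\ (2020)\cite{Kong} combined this penalty with a screening step for sparse models, and Chen et al.\ (2023)\cite{Chen} treated quantized sub-Gaussian data. Our starting point is Li and Wang (2023)\cite{LW}, who used the spectral truncation of Minsker (2018)\cite{Minsker} to allow heavy-tailed noise. Their theorem needs sub-Gaussian covariates, $s\asymp\sqrt{d_1+d_2}$ and $n\gtrsim s$, and they ask about heavy-tailed covariates and quantization. In compressed sensing, Boufounos et al.\ (2011)\cite{BKR} and Ayaz et al.\ (2016)\cite{ADR} showed that vector coefficients lying in \emph{known} and nearly orthogonal subspaces need fewer measurements than scalar ones.

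In (\ref{model}) the subspaces are unknown, and there is little reason for them to be nearly orthogonal: nonnegative or smooth images tend to share a common direction. Moreover, the noise-free problem is unchanged by $Y\mapsto AYB$ with $A,B$ invertible. So no bound on angles can describe which parameters are recoverable.

This paper answers the three questions without such a bound. We attach to $\Theta_\star$ a number $\mu_\star$, the density of its column and row spaces, and for each $\mu>\mu_\star$ two matrices $V_1(\mu),V_2(\mu)$. Put $\rho(\mu)=\tr V_1\tr V_2-d_1d_2$. Let $M$ be the noise variance, and let $K$ bound the dimensions and the conditioning of the instance.
\begin{itemize}
\item \emph{Sample size.} If $n<\mu_\star$, no design identifies $\Theta_\star$. If $n\gtrsim\mu_\star\log^2K$, a polynomial-time algorithm recovers it from noise-free data to any precision (Theorems \ref{thm2} and \ref{thm3}). The density can be as small as $r/(d_1\wedge d_2)$, even when no coefficient vanishes.
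\item \emph{Error.} For small noise, the algorithm has squared error $O(M\rho(cn/\log^2K))$. No estimator has squared error below $cM\rho(Cn\log (n(d_1+d_2)))$ throughout a neighbourhood of $\Theta_\star$, however small (Theorems \ref{thm2} and \ref{thm3}).
\item \emph{Arbitrary noise level.} Without any condition on signal strength, each coefficient is estimated at the rate $\sqrt{M(d_1+d_2)/n}$, up to logarithms, in the operator norm weighted by $V_1$ and $V_2$ (Theorem \ref{thm1}).
\end{itemize}

The equation for $V_1,V_2$ is a subspace version of the regularized scatter equation of Tyler (1987)\cite{Tyler}; see Sun et al.\ (2014)\cite{SBP}. It is closely related to the radial isotropic position of Barthe (1998)\cite{Barthe} and Forster (2002)\cite{Forster}, whose existence is governed by the same density. Similar fixed points describe large linear receivers with known signatures (Hanly and Tse (2001)\cite{HT}). The main difficulty here is circular: the change of coordinates that makes the subspaces estimable is defined by those subspaces. We learn both together, one scale at a time, and use monotonicity in the positive semidefinite order to keep the learned scaling below the ideal one. Fresh batches are a standard device in low-rank recovery (Jain et al.\ (2013)\cite{JNS}), and our final refinement is the Riemannian Gauss--Newton method (see Luo and Zhang (2023)\cite{LZ}).

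Section \ref{notation} fixes notation and Section \ref{main} contains the results and proofs. Section \ref{examples} works out two examples. Section \ref{disc} lists what remains open.

\subsection{Notation}\label{notation}
Let $[s]=\{1,\dots,s\}$ and $d=d_1+d_2$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_\star$ for the operator, Frobenius and nuclear norms. Frobenius norms and inner products of tuples are taken over all entries. The positive semidefinite order is $\preceq$, and $A^\dagger$ is the pseudoinverse. For an orthogonal projection $P$ we put $P^\perp=I-P$, and $P_F$ is the projection onto $F$. For symmetric $A,B$, the operator $A\otimes B$ acts on matrices by $D\mapsto ADB$. Scalar functions act on symmetric matrices through the eigenvalues. We use
\[
f(x)=\frac{x^2}{1+x^2},\qquad \psi_\tau(x)=\operatorname{sign}(x)(|x|\wedge\tau),\qquad
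\mathcal F(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants depending only on the number $\kappa$ below. Spectral decompositions and semidefinite programs are treated as exact polynomial-time operations.

\section{Main results}\label{main}
\subsection{Subspace density and the Tyler equation}
We observe $n$ independent copies $(X_i,Y_i)$ of (\ref{model}), where $X=(x_1,\dots,x_s)^\top$, $\Theta_\star\neq0$ and $\max_k\|\Theta_\star^{(k)}\|_\op\le R$. We assume the following.
\begin{itemize}
\item[(A1)] $\Sigma=\E XX^\top$ is known, $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $\E(X^\top AX)^2\le\kappa\big(\|A\|_F^2+(\tr A\Sigma)^2\big)$ for all $A\in\R^{s\times s}$.
\item[(A2)] $\E[E|X]=0$, and $\E[(u^\top Ev)^2|X]\le M$ for all unit vectors $u,v$.
\end{itemize}
Condition (A1) covers well-conditioned linear images of independent centered variables with four moments, and multivariate $t$ laws with more than four degrees of freedom. Taking $A=ab^\top$ gives
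\begin{equation}\label{L4}
\E\langle a,X\rangle^2\langle b,X\rangle^2\le C\|a\|^2\|b\|^2.
\end{equation}

Let $U_1,\dots,U_s$ be subspaces of $\R^p$. Their \emph{density} is
\[
\max_{F\neq\{0\}}\frac{\sum_k\dim(U_k\cap F)}{\dim F},
\]
where $F$ ranges over subspaces. For $V\succ0$, let $T_k(V)=V^{1/2}\widetilde P_kV^{1/2}$, where $\widetilde P_k$ is the orthogonal projection onto $V^{-1/2}U_k$. This is the shorted operator of \cite{AT}. If the columns of $B_k$ are a basis of $U_k$, then $T_k(V)=B_k(B_k^\top V^{-1}B_k)^{-1}B_k^\top$, and hence
\begin{equation}\label{short}
w^\top T_k(V)w=\min\{y^\top Vy:\ w-y\perp U_k\}.
\end{equation}
Thus $T_k$ is increasing and positively homogeneous, and $T_k(V)\preceq V$. Consider the equation
\begin{equation}\label{tyler}
V=I+\frac1\mu\sum_{k=1}^sT_k(V).
\end{equation}
Iterating its right side from $V^{(0)}=I$ gives an increasing sequence $V^{(t)}$. If the sequence is bounded, its limit $V(\mu)$ solves (\ref{tyler}), and we say that $V(\mu)$ is finite. By induction, $V(\mu)\preceq W$ for every \emph{supersolution}, that is, every $W\succ0$ with $I+\mu^{-1}\sum_kT_k(W)\preceq W$. In particular $V(\mu)$ decreases in $\mu$.

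Part (a) below is the subspace form of a known existence criterion \cite{SBP}.

\begin{lemma}\label{lem1}
(a) $V(\mu)$ is finite if and only if $\mu$ exceeds the density.

(b) Let $r=\sum_k\dim U_k\ge1$. Suppose that $[s]$ splits into $q$ groups such that, within each group, $\|\sum a_k\|^2\ge\gamma^2\sum\|a_k\|^2$ for all $a_k\in U_k$, where $\gamma>0$. Then $\|V(\mu)\|_\op\le2r(2r/\gamma)^{2\log_2(2r)}$ for $\mu\ge4q$.
\end{lemma}
\begin{proof}
(a) If $V$ solves (\ref{tyler}), then $\sum_k\widetilde P_k=\mu(I-V^{-1})\prec\mu I$. Taking the trace over $V^{-1/2}F$ gives $\sum_k\dim(U_k\cap F)<\mu\dim F$.

Conversely, suppose that $V^{(t)}$ is unbounded. Then $H_t=(V^{(t)})^{-1}$ decreases to a matrix $H$ with kernel $F\ne\{0\}$. From $V^{(t)}\preceq V^{(t+1)}$ we get $I\preceq H_t+\mu^{-1}\sum_kP_{k,t}$, where $P_{k,t}$ projects onto $H_t^{1/2}U_k$. Along a subsequence, each $P_{k,t}$ tends to a projection $P_k$ of rank $\dim U_k$. Its range contains $H^{1/2}U_k$, which is orthogonal to $F$ and has dimension $\dim U_k-\dim(U_k\cap F)$. So $\tr(P_FP_k)\le\dim(U_k\cap F)$. Taking the trace over $F$ in the limit gives $\mu\dim F\le\sum_k\dim(U_k\cap F)$.

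(b) The density is at most $q$, so $V=V(\mu)$ is finite. List the $r$ pairs $(t,u)$ of nonzero eigenvalues and orthonormal eigenvectors of the matrices $T_k(V)$. They satisfy $u^\top V^{-1}u=1/t$. For $a\ge1$, let $N(a)$ count the pairs with $t>a$, and let $F$ be spanned by the eigenvectors of $V$ with eigenvalue above $4ra$. We have $V\preceq2raI+\mu^{-1}\sum_{t>a}tuu^\top$. Conjugating by $V^{-1/2}$ and taking the trace over $F$ gives $\dim F\le2N(a)/\mu$.

If $t>a':=4r^2a/\gamma^2$, then $\|P_F^\perp u\|^2\le4ra/t<\gamma^2/r$. A group contains at most $\dim F$ such vectors. Otherwise some combination of them with a unit coefficient vector would be orthogonal to $F$, and would have norm less than $\gamma$. Hence $N(a')\le q\dim F\le N(a)/2$. Since $N(1)\le r$, we get $N(a)=0$ for $a=(2r/\gamma)^{2\log_2(2r)}$, and then $V\preceq2raI$.
\end{proof}

We apply these definitions to the column spaces of the $\Theta_\star^{(k)}$ (index $1$) and to their row spaces (index $2$). Let $\mu_\star\ge1$ be the larger of the two densities. For $\mu>\mu_\star$, write $V_j=V_j(\mu)$ and $T_{jk}=T_{jk}(V_j)$, and put
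\begin{equation}\label{rho}
\rho(\mu)=\tr V_1\tr V_2-d_1d_2,\qquad \Lambda_k=\frac1\mu\left(T_{1k}\otimes V_2+V_1\otimes T_{2k}\right).
\end{equation}
For $\mu\le\mu_\star$ put $\rho(\mu)=\infty$. By (\ref{tyler}),
\begin{equation}\label{trace}
\sum_k\tr\Lambda_k=(\tr V_1-d_1)\tr V_2+\tr V_1(\tr V_2-d_2)\le2\rho(\mu).
\end{equation}

\subsection{Polynomial-time estimation without incoherence}
The estimator works with symmetric $d\times d$ matrices. It needs a soft version of (\ref{short}), because the range of a matrix is unstable under perturbation. For symmetric $A$ and $W\succ0$, define the parallel sum $G(A,W)=W-W(A^2+W)^{-1}W$ of $A^2$ and $W$ \cite{AT}. Minimizing a quadratic shows that
\begin{equation}\label{parallel}
w^\top G(A,W)w=\min_y\left\{\|A(w-y)\|^2+y^\top Wy\right\},\qquad G(A,I)=f(A).
\end{equation}

\begin{lemma}\label{lem2}
(a) $G(A,W)$ increases with $W$ and is at most $A^2$. If $A$ has range $U_k$, then $G(A,W)\preceq T_k(W)$.

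(b) If $W\succeq I$ and $D$ is symmetric with $\|D\|_\op\le4$, then $G(A+D,W)\preceq49G(A,W)+3D^2$.

(c) If $W\succeq I$, then $f(4W^{-1/2}AW^{-1/2})\preceq16W^{-1/2}G(A,W)W^{-1/2}$.
\end{lemma}
\begin{proof}
Part (a) follows from (\ref{short}) and (\ref{parallel}). For (b), use
\[
\|(A+D)(w-y)\|^2\le3\|A(w-y)\|^2+3\|Dw\|^2+48\,y^\top Wy.
\]
For (c), note that $f(4x)\le16f(x)$. By (\ref{parallel}), the quadratic form of $f(W^{-1/2}AW^{-1/2})$ at $W^{1/2}w$ equals $\min_y\{\|W^{-1/2}A(w-y)\|^2+y^\top Wy\}$, which is at most $w^\top G(A,W)w$.
\end{proof}

The next lemma says what one batch of residuals can estimate. It uses the truncated mean of Lemma \ref{minsker}, stated at the end of this section.

\begin{lemma}\label{lem3}
Let $\nu,b,t\ge1$. Let $H=\sum_lx_l\Delta_l+E$, where the $\Delta_l$ are fixed and all matrices are symmetric and $d\times d$. Assume (A1), assume (A2) with $M=\nu/d$, and suppose that $S:=\sum_l\Delta_l^2\preceq b\nu I$. From $m\ge C(\kappa,b)\nu t$ copies of $(X,H)$, each of the following can be done in polynomial time with probability at least $1-8sde^{-t}$.

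(a) Given $0\preceq N_k\preceq I$ with $\sum_kN_k\preceq b\nu I$, compute symmetric estimates of the $\Delta_k$ whose errors $\Xi_k$ satisfy
\begin{equation}\label{prim}
\max_k\|\Xi_k\|_\op\le\tfrac12,\qquad\sum_k\Xi_kN_k^2\Xi_k\preceq\nu I.
\end{equation}

(b) Compute $\widehat S$ with $\kappa^{-1}S\preceq\widehat S\preceq\kappa S+4\nu I$.
\end{lemma}
\begin{proof}
Put $H_0=\sum_lx_l\Delta_l$. We first show that, for all $a_1,\dots,a_s\in\R^d$,
\begin{equation}\label{moment}
\E\Big\|H\sum_kx_ka_k\Big\|^2\le Cb\nu\sum_k\|a_k\|^2.
\end{equation}
The noise term obeys this bound because $\E[E^2|X]\preceq\nu I$. Coordinate $j$ of $H_0\sum_kx_ka_k$ is $X^\top A_jX$, where $(A_j)_{lk}=(\Delta_la_k)_j$. Now
\[
\sum_j\|A_j\|_F^2=\sum_ka_k^\top Sa_k,\qquad
\sum_j(\tr A_j\Sigma)^2=\Big\|\sum_l\Delta_l\sum_k\Sigma_{lk}a_k\Big\|^2\le\kappa^2\|S\|_\op\sum_k\|a_k\|^2,
\]
so (A1) gives (\ref{moment}). Let $(z_1,\dots,z_s)^\top=\Sigma^{-1}X$. A linear change of the $a_k$ shows that (\ref{moment}) also holds with $z_k$ in place of $x_k$.

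(a) We have $\E z_kH=\Delta_k$, and $\E z_k^2H^2\preceq Cb\nu I$ by (\ref{moment}). So the truncated mean $\widehat\Delta_k$ of $z_kH$ has error at most $1/4$ in operator norm.

Next let $A\in\R^{sd\times d}$ have the blocks $z_kN_kH$. By (\ref{moment}), $\|\E AA^\top\|_\op\le Cb\nu$. For a unit vector $w$, (\ref{L4}) and (A2) give
\[
\E\|Aw\|^2\le C\sum_{k,l}\|N_k\Delta_lw\|^2+C\frac\nu d\sum_k\|N_k\|_F^2\le Cb^2\nu^2.
\]
So the truncated mean $\widehat A$ is within $Cb\nu\sqrt{t/m}\le\sqrt\nu/2$ of $\E A=(N_k\Delta_k)_k$. Output any symmetric $D_1,\dots,D_s$ with
\[
\max_k\|D_k-\widehat\Delta_k\|_\op\le\tfrac14,\qquad\|(N_kD_k)_k-\widehat A\|_\op\le\tfrac12\sqrt\nu.
\]
This is a semidefinite program and $\Delta$ is feasible. The triangle inequality gives (\ref{prim}).

(b) For $\tau>0$ and a unit vector $w$,
\[
w^\top\tau^2f(H/\tau)w=\max_y\left\{2\langle y,Hw\rangle-\|y\|^2-\tau^{-2}\|Hy\|^2\right\}.
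\]
Take $y=H_0w$ and apply (\ref{moment}) with $a_k=\Delta_kw$. For $\tau^2=Cb^2\nu$ this gives the first inequality in
\[
\E H_0^2-\nu I\preceq\E\,\tau^2f(H/\tau)\preceq\E H^2\preceq\E H_0^2+\nu I.
\]
Also $\kappa^{-1}S\preceq\E H_0^2\preceq\kappa S$. The matrix $\tau^2f(H/\tau)$ is bounded by $\tau^2$, so its truncated mean has error at most $2\tau^2\sqrt{t/m}\le\nu$. Add $2\nu I$ to obtain $\widehat S$.
\end{proof}

\paragraph{The estimator.}
Replace $Y$ and $E$ by $\mathcal F(Y)$ and $\mathcal F(E)$, and put $\Theta_k=\mathcal F(\Theta_\star^{(k)})$. Condition (A2) still holds with the same $M$, since $\|u_1\|\|v_2\|+\|v_1\|\|u_2\|\le1$ for unit vectors $(u_1,u_2)$ and $(v_1,v_2)$. Fix $\mu>\mu_\star$ and let $V_\star=\operatorname{diag}(V_1,V_2)$. With $T_k$ referring to the range of $\Theta_k$,
\begin{equation}\label{Vstar}
V_\star\succeq I,\qquad\sum_kT_k(V_\star)\preceq\mu V_\star.
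\end{equation}

The algorithm keeps an estimate $\Gamma=(\Gamma_k)$ and a scaling $V\succ0$. Write $A^V=V^{-1/2}AV^{-1/2}$. For $\theta>0$, let $\nu=\mu+Md/\theta^2$. We call $(\Gamma,V)$ \emph{valid at level $\theta$} if
\begin{equation}\label{valid}
\theta I\preceq V\preceq4\theta V_\star,\qquad
\sum_k\left[(\Theta_k^V-\Gamma_k^V)^2+f(\Theta_k^V)\right]\preceq B\nu I.
\end{equation}
Here $B=128C_0^2$, and $C_0\ge1$ is the constant in (\ref{sandwich}) below.

One round first replaces $Y,\Theta_k,\Gamma_k$ by $Y^V,\Theta_k^V,\Gamma_k^V$; we drop these superscripts within the round. Let $\mathrm{Est}(N)$ denote $\Gamma$ plus the output of Lemma \ref{lem3}(a), applied with $b=600B$ to a fresh batch of residuals $Y-\sum_lx_l\Gamma_l$. The round has five steps.
\begin{enumerate}
\item Compute $Z=\mathrm{Est}(0)$. Find $0\preceq N_k\preceq I$ with $\sum_kN_k\preceq B\nu I$ and $\max_k\|Z_k(I-N_k)\|_\op\le1$.
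\item Compute $Z'=\mathrm{Est}(N)$. Let $P_k$ project onto the left singular vectors of $Z_k'N_k$ with singular value above $1$.
\item Compute $Z''=\mathrm{Est}(P)$, and put $\Gamma_k^+=Z_k''-P_k^\perp Z_k''P_k^\perp$.
\item Obtain $\widehat S$ from Lemma \ref{lem3}(b), using a fresh batch of residuals of $\Gamma^+$.
\item Put $\widehat{\mathcal G}(W)=\widehat S+\sum_kG(\Gamma_k^+,W)$ and iterate
\[
W_0=I+\theta V^{-1},\qquad W_{j+1}=W_0+\frac{\widehat{\mathcal G}(W_j)}{4C_0\nu}.
\]
Stop at the first $j$ with $W_{j+1}\preceq2W_j$. Put $V^+=\frac14V^{1/2}W_jV^{1/2}$.
\end{enumerate}
Finally $\Gamma^+$ is mapped back to the original coordinates. Steps 1--3 estimate the components that are visible at the current scale. Step 4 measures the total size of those that are not. Step 5 enlarges the scaling in the directions where too many components of either kind accumulate.

\begin{lemma}\label{lem4}
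Suppose that $(\Gamma,V)$ is valid at level $\theta$, and that each batch has size at least $C\nu t$, where $t\ge1$. With probability at least $1-32sde^{-t}$, the pair $(\Gamma^+,V^+)$ is valid at level $\theta/2$, and in the original coordinates
\[
\pm(\Gamma_k^+-\Theta_k)\preceq16\,\theta V_\star,\qquad\rank\Gamma_k^+\le2\rank\Theta_k\qquad(k\in[s]).
\]
On this event, Step 5 stops within $Cd\log(2+sR/\theta)$ iterations.
\end{lemma}
\begin{proof}
Since $V\succeq\theta I$, the rescaled noise satisfies (A2) with constant $M/\theta^2\le\nu/d$. We apply Lemma \ref{lem3} four times, each time conditionally on the earlier batches, and work on the event that all four applications succeed. Put $\Phi=\sum_kf(\Theta_k)$, so that $\Phi\preceq B\nu I$.

\emph{Step 1.} The choice $N_k=f(\Theta_k)$ is feasible, because $|x|(1-f(x))\le\frac12$ and $\|Z_k-\Theta_k\|_\op\le\frac12$. Any feasible point has $\|\Theta_k(I-N_k)\|_\op\le\frac32$.

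\emph{Step 2.} Write $Z_k'=\Theta_k+\Xi_k$. Since $\|\Xi_kN_k\|_\op\le\frac12$, Weyl's inequality gives $\rank P_k\le\rank\Theta_k$. From $\Theta_k=Z_k'N_k-\Xi_kN_k+\Theta_k(I-N_k)$ we get
\begin{equation}\label{left}
\|P_k^\perp\Theta_k\|_\op\le1+\tfrac12+\tfrac32=3.
\end{equation}
Moreover $P_k\preceq Z_k'N_k^2Z_k'$. So for all $w,y$,
\[
\|P_kw\|\le\|y\|+\|N_kZ_k'(w-y)\|\le\tfrac32\|y\|+\|\Theta_k(w-y)\|+\|N_k\Xi_kw\|.
\]
Let $y$ be the minimizer in (\ref{parallel}) for $G(\Theta_k,I)$. Then $P_k\preceq7f(\Theta_k)+2\Xi_kN_k^2\Xi_k$, and
\begin{equation}\label{Psum}
\sum_kP_k\preceq7\Phi+2\nu I\preceq b\nu I.
\end{equation}
Thus Lemma \ref{lem3}(a) applies in the next step.

\emph{Step 3.} Now write $Z_k''=\Theta_k+\Xi_k$. We have $\rank\Gamma_k^+\le2\rank P_k$ and
\[
\Delta_k:=\Theta_k-\Gamma_k^+=P_k^\perp\Theta_kP_k^\perp-P_k\Xi_k-P_k^\perp\Xi_kP_k.
\]
By (\ref{left}), $\|\Delta_k\|_\op\le4$. In the original coordinates this says $\pm\Delta_k\preceq4V\preceq16\theta V_\star$, as claimed. Again by (\ref{left}), for all $w,y$,
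\[
\|\Delta_kw\|\le\big(\|\Theta_k(w-y)\|+3\|y\|\big)+\tfrac72\|P_kw\|+\|P_k\Xi_kw\|.
\]
The same choice of $y$ gives $\Delta_k^2\preceq30f(\Theta_k)+37P_k+3\Xi_kP_k\Xi_k$. By (\ref{prim}) and (\ref{Psum}),
\begin{equation}\label{Ssum}
S:=\sum_k\Delta_k^2\preceq300(\Phi+\nu I)\preceq b\nu I.
\end{equation}

\emph{Step 4.} By (\ref{Ssum}), Lemma \ref{lem3}(b) applies and gives $\kappa^{-1}S\preceq\widehat S\preceq\kappa S+4\nu I$. Let $\mathcal G(W)=\sum_kG(\Theta_k,W)$. For $W\succeq I$ we have $\Phi=\mathcal G(I)\preceq\mathcal G(W)$. Apply Lemma \ref{lem2}(b) with $D=\pm\Delta_k$, together with the first inequality in (\ref{Ssum}). This gives, for all $W\succeq I$,
\begin{equation}\label{sandwich}
\mathcal G(W)+S\preceq C_0\,\widehat{\mathcal G}(W),\qquad
\widehat{\mathcal G}(W)\preceq C_0\big(\mathcal G(W)+\nu I\big).
\end{equation}
The constant $C_0$ depends on $\kappa$ but not on $B$, which enters only the batch size. So the definition $B=128C_0^2$ is not circular.

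\emph{Step 5.} Put $W_\star=\theta V^{-1/2}V_\star V^{-1/2}$. Validity gives $I\preceq4W_\star$, and $V_\star\succeq I$ gives $\theta V^{-1}\preceq W_\star$. Hence $W_0\preceq5W_\star$. By (\ref{short}), the second inequality in (\ref{Vstar}) is preserved when the subspaces and $V_\star$ are rescaled together. So Lemma \ref{lem2}(a) gives $\mathcal G(8W_\star)\preceq8\mu W_\star$, and (\ref{sandwich}) gives
\[
\widehat{\mathcal G}(8W_\star)\preceq12C_0\nu W_\star.
\]
The map $\widehat{\mathcal G}$ is increasing and takes positive semidefinite values. By induction,
\[
I\preceq W_0\preceq W_1\preceq\cdots\preceq5W_\star+3W_\star=8W_\star.
\]
At every iteration that does not stop, $\det W_j$ at least doubles. Also $\widehat{\mathcal G}(W_j)\preceq\widehat S+\sum_k(\Gamma_k^+)^2$ and $\|\Gamma_k^+\|_\op\le R/\theta+4$. This bounds the number of iterations.

Let $W=W_j$ at the stopping index. From $W_0\preceq W\preceq8W_\star$ we get $\frac\theta2I\preceq V^+\preceq2\theta V_\star$, which is the first part of (\ref{valid}) at level $\theta/2$. The stopping rule gives $\widehat{\mathcal G}(W)\preceq8C_0\nu W$. Up to a common orthogonal conjugation, passing from the scaling $V$ to $V^+$ is the map $A\mapsto4W^{-1/2}AW^{-1/2}$. By Lemma \ref{lem2}(c), $W\succeq I$ and (\ref{sandwich}),
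\begin{align*}
\sum_k\left[(4W^{-1/2}\Delta_kW^{-1/2})^2+f(4W^{-1/2}\Theta_kW^{-1/2})\right]
&\preceq16W^{-1/2}\big(S+\mathcal G(W)\big)W^{-1/2}\\
&\preceq128C_0^2\nu I.
\end{align*}
Halving $\theta$ does not decrease $\nu$, so the second part of (\ref{valid}) holds as well.
\end{proof}

\begin{theorem}\label{thm1}
Assume (A1) and (A2). Let $\mu>\mu_\star$, $\varepsilon>0$, $0<\delta\le\frac12$ and $J=\lceil\log_2(2+sR/\varepsilon)\rceil$. Suppose that
\[
n\ge C\left(\mu J+\frac{Md}{\varepsilon^2}\right)\log\frac{sdJ}\delta.
\]
There is an estimator $\widehat\Theta$, computed in time polynomial in $n,s,d$ from the data and $(\Sigma,\kappa,M,R,\mu,\varepsilon,\delta)$, such that with probability at least $1-\delta$, for all $k\in[s]$,
\[
\left\|V_1^{-1/2}\big(\widehat\Theta^{(k)}-\Theta_\star^{(k)}\big)V_2^{-1/2}\right\|_\op\le\varepsilon,\qquad
\rank\widehat\Theta^{(k)}\le4\rank\Theta_\star^{(k)}.
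\]
\end{theorem}
\begin{remark}
Since $V_j(\mu)$ decreases in $\mu$, one simply takes the largest $\mu$ that the sample size allows; $\mu_\star$ need not be known. If $\mu\ge2s$, then $2I$ is a supersolution and $\|\widehat\Theta-\Theta_\star\|_F\le2\sqrt{5r}\,\varepsilon$. This special case gives the rate $\sqrt{Mrd/n}$ of Theorem 2 in \cite{LW}, up to logarithms, for heavy-tailed covariates and without their factor $R$ or their restriction on $s$. Unlike that theorem, ours uses $\Sigma$ and an almost sure bound on the conditional noise variance.
\end{remark}
\begin{remark}
Suppose that each entry of $Y$ is quantized with step $\eta$ and an independent uniform dither, as in \cite{Chen}. Given $(X,Y)$, the added errors are independent and centered, with variance at most $\eta^2/4$. So Theorems \ref{thm1} and \ref{thm2} hold for quantized responses with $M+\eta^2/4$ in place of $M$.
\end{remark}
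\begin{proof}
Let $\theta_j=2^j\varepsilon/16$. Since $\theta_{J+4}\ge sR$, the pair $(0,\theta_{J+4}I)$ is valid at level $\theta_{J+4}$. Run one round at each of the levels $\theta_{J+4},\dots,\theta_0$, with $t=C\log(sdJ/\delta)$. If a program is infeasible or Step 5 exceeds its iteration bound, return zero. The number of samples used is
\[
Ct\sum_j\left(\mu+Md/\theta_j^2\right)\le Ct\left(\mu J+Md/\varepsilon^2\right).
\]
By Lemma \ref{lem4} and a union bound, with probability at least $1-\delta$ the last round gives $\|V_\star^{-1/2}(\Gamma_k^+-\Theta_k)V_\star^{-1/2}\|_\op\le\varepsilon$ and $\rank\Gamma_k^+\le4\rank\Theta_\star^{(k)}$. Let $\widehat\Theta^{(k)}$ be the upper right block of $\Gamma_k^+$.
\end{proof}

\subsection{The optimal error at every parameter}
We return to rectangular matrices. From now on $P_k$ and $Q_k$ project onto the column and row spaces of $\Theta_\star^{(k)}$, and $\omega>0$ is a lower bound on all nonzero singular values of these matrices. The tuples with the same ranks as $\Theta_\star$ form a manifold, with tangent space
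\[
\mathbb T=\{(D_k)_k:\ P_k^\perp D_kQ_k^\perp=0\text{ for all }k\}
\]
at $\Theta_\star$. For $D\in\mathbb T$ define
\[
\phi(D)_k=\big(I+P_k^\perp D_k\Theta_\star^{(k)\dagger}\big)\big(\Theta_\star^{(k)}+P_kD_k\big)
=\Theta_\star^{(k)}+D_k+P_k^\perp D_k\Theta_\star^{(k)\dagger}D_k.
\]
Then
\begin{equation}\label{retract}
\rank\phi(D)_k\le\rank\Theta_\star^{(k)},\qquad\|\phi(D)-\Theta_\star-D\|_F\le\|D\|_F^2/\omega.
\end{equation}
Let $\xi$ be the error of least squares over $\mathbb T$, an oracle procedure that is told the true tangent space. For independent $\mathcal N(0,M)$ noise entries, the covariance of $\xi$ given the covariates is the Cram\'er--Rao bound.

\begin{theorem}\label{thm2}
Assume (A1), $\E[E|X]=0$ and $\operatorname{Cov}(\operatorname{vec}E\,|X)\preceq MI$. Let $\mu>\mu_\star$, $0<\delta\le\frac12$ and
\[
K\ge\max\left\{40\kappa,\ s,\ d,\ 1/\delta,\ R/\omega,\ \|V_1\|_\op,\ \|V_2\|_\op\right\}.
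\]
Suppose that $n\ge C\mu\log^2K$ and $\sqrt M\le\omega K^{-10}$. There are estimators $\widehat\Theta_t$, $t\ge1$, computed in time polynomial in $n,s,d,t$ from the data and $(\Sigma,\kappa,M,R,\omega,K,\mu,\delta)$, such that with probability at least $1-\delta$,
\begin{equation}\label{expansion}
\|\widehat\Theta_t-\Theta_\star-\xi\|_F\le K^{14}M/\omega+4^{-t}\omega\qquad\text{for all }t\ge1,
\end{equation}
and, for every tuple $A$,
\begin{equation}\label{cov}
\E\big[\langle A,\xi\rangle^2\,\big|X_1,\dots,X_n\big]\le\frac M2\sum_k\langle A_k,\Lambda_kA_k\rangle,\qquad
\E\big[\|\xi\|_F^2\,\big|X_1,\dots,X_n\big]\le M\rho(\mu).
\end{equation}
In particular, without noise $\widehat\Theta_t$ converges geometrically to $\Theta_\star$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $\Theta_\star\ne0$ be arbitrary, and let $\mathcal U$ be any neighbourhood of it among the tuples with the same ranks.

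(a) If $n<\mu_\star$, then for every design some other point of $\mathcal U$ has the same noise-free responses as $\Theta_\star$.

(b) Let $X\sim\mathcal N(0,I_s)$, and let $E$ be independent of $X$ with independent $\mathcal N(0,M)$ entries. If $\mu\ge C\log(nd)\,n$ for a sufficiently large absolute constant $C$, then for every $0<\rho<\rho(\mu)$,
\[
\liminf_{M\to0}\ \inf_{\widehat\Theta}\ \sup_{\Theta\in\mathcal U}\ \operatorname P_\Theta\left(\|\widehat\Theta-\Theta\|_F^2\ge\frac{M\rho}{400}\right)\ge\frac12.
\]
\end{theorem}
\begin{remark}
The first term in (\ref{expansion}) is of order $M$, while $\xi$ is of order $\sqrt M$. By Markov's inequality, $\|\widehat\Theta_t-\Theta_\star\|_F^2\le2M\rho(\mu)/\delta$ with probability at least $1-2\delta$, for small $M$ and large $t$. This bound is locally uniform up to a constant, because for each $\eta>0$ the matrices $(1+\eta)V_j$ remain supersolutions near $\Theta_\star$. Thus, with $n$ heavy-tailed samples and small noise, the algorithm matches up to a constant what any estimator can do with $cn/\log^3K$ Gaussian samples (taking $K\ge n$). The competitor may know all the ranks and be designed for one neighbourhood.
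\end{remark}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\mathcal XD=n^{-1/2}(\sum_kx_{ik}D_k)_{i\le n}$ and $\mathbf e=n^{-1/2}(E_i)_{i\le n}$. Let $\mathcal P$ be the orthogonal projection onto $\mathbb T$.

\emph{The oracle error.} Put $\widetilde D_k=V_1^{-1/2}D_kV_2^{-1/2}$. This maps $\mathbb T$ onto the tangent space $\widetilde{\mathbb T}$ of the rescaled coefficients. By (\ref{tyler}), their column and row projections satisfy $\sum_k\widetilde P_k\preceq\mu I$ and $\sum_k\widetilde Q_k\preceq\mu I$. Let $\mathcal A$ be the random positive semidefinite operator on $\widetilde{\mathbb T}$ with quadratic form $\|H\|_F^2$, where $H=\sum_lx_l\widetilde D_l$. Then $\E\mathcal A\succeq\kappa^{-1}I$. The tuple $\mathcal A\widetilde D$ is the projection of $(x_kH)_k$ onto $\widetilde{\mathbb T}$, so by (\ref{L4})
\[
\E\|\mathcal A\widetilde D\|_F^2\le\sum_k\E x_k^2\big(\|\widetilde P_kH\|_F^2+\|H\widetilde Q_k\|_F^2\big)
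\le C\sum_{k,l}\big(\|\widetilde P_k\widetilde D_l\|_F^2+\|\widetilde D_l\widetilde Q_k\|_F^2\big)\le C\mu\|\widetilde D\|_F^2.
\]
Since $\mathcal A\succeq\psi_\tau(\mathcal A)$, Lemma \ref{minsker} shows that the sample mean of $\mathcal A$ is at least $I/(2\kappa)$ with probability at least $1-\delta/4$. As $V_1,V_2\succeq I$, it follows that
\begin{equation}\label{info}
\|\mathcal XD\|_F^2\ge\|\mathcal X\widetilde D\|_F^2\ge\frac1{2\kappa}\|\widetilde D\|_F^2\qquad(D\in\mathbb T).
\end{equation}
On this event $\xi=(\mathcal X\mathcal P)^\dagger\mathbf e$, whose conditional covariance is at most $\frac Mn(\mathcal P\mathcal X^*\mathcal X\mathcal P)^\dagger$. By (\ref{info}),
\begin{align*}
\langle A,(\mathcal P\mathcal X^*\mathcal X\mathcal P)^\dagger A\rangle
&=\sup_{D\in\mathbb T}\big\{2\langle A,D\rangle-\|\mathcal XD\|_F^2\big\}\\
&\le2\kappa\sum_k\big(\|\widetilde P_kV_1^{1/2}A_kV_2^{1/2}\|_F^2+\|V_1^{1/2}A_kV_2^{1/2}\widetilde Q_k\|_F^2\big)
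=2\kappa\mu\sum_k\langle A_k,\Lambda_kA_k\rangle.
\end{align*}
Together with $n\ge4\kappa\mu$ and (\ref{trace}), this proves (\ref{cov}).

\emph{Initialization.} Apply Theorem \ref{thm1} with $\varepsilon=\omega K^{-8}$ and failure probability $\delta/4$. This is allowed because $Md\le\varepsilon^2$ and $J\le C\log K$. The Frobenius error is at most $\sqrt{sd}\,K\varepsilon\le\omega K^{-6}$. Delete all singular values below $\omega/2$. The result $\widehat\Theta_0$ has the true ranks, and its error is at most $2\omega K^{-6}\le\omega K^{-5}$.

By Markov's inequality, $\|\mathcal X\|_\op\le K^2$ and $\|\mathbf e\|_F\le K^2\sqrt M$ with probability at least $1-\delta/2$. By (\ref{info}), the least singular value of $\mathcal X$ on $\mathbb T$ is at least $2K^{-2}$. Hence $\|\xi\|_F\le h:=K^4\sqrt M\le\omega K^{-6}$. The rest of the proof is deterministic on these events, so the samples can be reused.

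\emph{Refinement.} Given $\Gamma=\widehat\Theta_t$, let $Z$ be the least squares fit over the tangent space at $\Gamma$. Let $\widehat\Theta_{t+1}$ be the best approximation of $Z$ with ranks at most those of $\Gamma$.

Suppose that $\Gamma$ has the true ranks and that $e:=\|\Gamma-\Theta_\star\|_F\le\omega K^{-5}$. Denote its projections by $P_k',Q_k',\mathcal P'$. Since $P_k'^\perp P_k=P_k'^\perp(\Theta_\star^{(k)}-\Gamma_k)\Theta_\star^{(k)\dagger}$ and the ranks agree, $\|P_k'-P_k\|_\op\le e/\omega$. The same holds for $Q_k'$. Using also $\Theta=\Theta\Theta^\dagger\Theta$, we obtain
\[
\|\mathcal P'-\mathcal P\|_\op\le2e/\omega,\qquad\|\mathcal P'^\perp\Theta_\star\|_F\le e^2/\omega.
\]
So $\|\mathcal X\mathcal P'-\mathcal X\mathcal P\|_\op\le2K^2e/\omega\le K^{-2}$. The two operators therefore both have rank $\dim\mathbb T$, and their pseudoinverses have norm at most $K^2$. For matrices of equal rank, Wedin's theorem \cite{Wedin} gives $\|A^\dagger-B^\dagger\|_\op\le2\|A^\dagger\|_\op\|B^\dagger\|_\op\|A-B\|_\op$. Apply it to the last term of
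\[
Z-\Theta_\star-\xi=\big((\mathcal X\mathcal P')^\dagger\mathcal X-I\big)\mathcal P'^\perp\Theta_\star+\big((\mathcal X\mathcal P')^\dagger-(\mathcal X\mathcal P)^\dagger\big)\mathbf e.
\]
This gives $\|Z-\Theta_\star-\xi\|_F\le(2K^4e^2+4K^4eh)/\omega$. By (\ref{retract}), $\|\widehat\Theta_{t+1}-Z\|_F\le\|\phi(\xi)-Z\|_F$, and so
\begin{equation}\label{newton}
\|\widehat\Theta_{t+1}-\Theta_\star-\xi\|_F\le5K^4(e+h)^2/\omega\le(e+h)/4.
\end{equation}
The new error is at most $\frac54h+\frac14e\le\omega K^{-5}$, so the ranks are preserved and the argument repeats. By induction $\|\widehat\Theta_t-\Theta_\star\|_F\le\frac53h+4^{-t}\omega K^{-5}$. Inserting this in the first inequality of (\ref{newton}) gives (\ref{expansion}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) After transposing if necessary, the column spaces $U_k$ satisfy $\sum_k\dim(U_k\cap F)>n\dim F$ for some $F$. Counting dimensions gives $a_k\in U_k\cap F$, not all zero, with $\sum_kx_{ik}a_k=0$ for every $i$. Take the tuple $\Theta_\star^{(k)}+a_kb^\top$ with $b\neq0$ small.

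(b) We construct a Gaussian prior on $\mathbb T$ under which each coefficient is masked by the others. Choose iterates $W_j=V_j^{(t)}$ of (\ref{tyler}) with $\tr W_1\tr W_2-d_1d_2\ge\rho$. They satisfy $0\preceq W_j-I\preceq\mu^{-1}\sum_kT_{jk}(W_j)$. Define $\Lambda_k$ as in (\ref{rho}) with $W_j$ in place of $V_j$, and put $\Omega=W_1\otimes W_2$. Then
\begin{equation}\label{mask}
\Lambda_k\preceq\frac2\mu\Omega,\qquad
I+\sum_k\Lambda_k\succeq\Omega+(W_1-I)\otimes(W_2-I)\succeq\Omega.
\end{equation}
In particular $\sum_k\tr\Lambda_k\ge\rho$. Draw $D_k\sim\mathcal N(0,\Lambda_k)$ independently; then $D\in\mathbb T$.

First consider the linear experiment $y=\sum_k\mathbf x_k\otimes D_k+g$, where $\mathbf x_k=(x_{ik})_{i\le n}$ and $g$ is standard Gaussian. Given the design, $y$ has covariance
\[
\mathbf S=I+\sum_k\mathbf x_k\mathbf x_k^\top\otimes\Lambda_k.
\]
Keep only the terms with $\|\mathbf x_k\|^2\le100n$, and conjugate by $(I_n\otimes\Omega)^{-1/2}$. The resulting random terms are independent and have norm at most $200n/\mu$. The deterministic term can be split into pieces obeying the same bound. By rotation invariance and $\E\|\mathbf x_k\|^4\le3n^2$, the truncation keeps at least $0.97$ of each mean. So by (\ref{mask}) the total mean is at least $0.97I$. Lemma \ref{chernoff} gives $\mathbf S\succeq\frac13I_n\otimes\Omega$ with probability at least $0.95$.

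On this event, the posterior covariance of $D_k$ is
\[
\Lambda_k-\Lambda_k(\mathbf x_k\otimes I)^\top\mathbf S^{-1}(\mathbf x_k\otimes I)\Lambda_k
\succeq\Lambda_k-3\|\mathbf x_k\|^2\Lambda_k\Omega^{-1}\Lambda_k
\succeq\Big(1-\frac{6\|\mathbf x_k\|^2}\mu\Big)\Lambda_k.
\]
By Markov's inequality, $\sum_k\|\mathbf x_k\|^2\tr\Lambda_k\le20n\sum_k\tr\Lambda_k$ with probability at least $0.95$. Hence, with probability at least $0.9$, the Gaussian posterior of $D$ has covariance of trace at least $\rho/2$.

If $\zeta$ is Gaussian with any mean and covariance of trace one, then $\E e^{-50\|\zeta\|^2}\le101^{-1/2}$. So $\operatorname P(\|\zeta\|^2\le0.01)\le\sqrt{e/101}<0.17$. Therefore every estimator in the linear experiment has $\|\widehat D-D\|_F^2\ge\rho/200$ with probability at least $0.7$.

Now give the original model the prior $\Theta=\phi(\sqrt MD)$. By (\ref{retract}), as $M\to0$ we have $\operatorname P(\Theta\in\mathcal U)\to1$ and $M^{-1/2}(\Theta-\Theta_\star)\to D$. For fixed $D$ and design, the data $M^{-1/2}(Y_i-\sum_kx_{ik}\Theta_\star^{(k)})$ are Gaussian with identity covariance, and their mean tends to that of $y$. By dominated convergence, the joint law of $D$, the design and these data tends in total variation to that of the linear experiment. Apply the previous bound to $\widehat D=M^{-1/2}(\widehat\Theta-\Theta_\star)$. The error terms do not depend on $\widehat\Theta$, and the claim follows.
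\end{proof}

We close the section with the two known concentration results used above.

\begin{lemma}\label{minsker}
(Minsker (2018)\cite{Minsker}) Let $A_1,\dots,A_m$ be independent copies of $A\in\R^{p\times q}$, with $\|\E AA^\top\|_\op\vee\|\E A^\top A\|_\op\le v$. For $t>0$ and $\tau=\sqrt{vm/t}$, define the truncated mean $\widehat A$ as the upper right block of $\frac1m\sum_i\psi_\tau(\mathcal F(A_i))$. For symmetric $A$ it equals $\frac1m\sum_i\psi_\tau(A_i)$. Then $\|\widehat A-\E A\|_\op\le2\sqrt{vt/m}$ with probability at least $1-2(p+q)e^{-t}$.
\end{lemma}
\begin{proof}
We repeat Minsker's argument for this truncation function. Put $B_i=\mathcal F(A_i)/\tau$. Since $e^{\psi_1(x)}\le1+x+x^2$, we have $\log\E e^{\psi_1(B_i)}\preceq\E B_i+(t/m)I$. Subadditivity of matrix cumulant generating functions (Lemma 3.5.1 in \cite{Tropp}), with $-m\E B_1$ as a deterministic summand, gives
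\[
\E\tr\exp\Big(\sum_i\psi_1(B_i)-m\E B_1\Big)\le(p+q)e^t.
\]
So the largest eigenvalue of the exponent exceeds $2t$ with probability at most $(p+q)e^{-t}$. Apply the same bound to $-A$ and multiply by $\tau/m$.
\end{proof}

\begin{lemma}\label{chernoff}
(Theorem 5.1.1 in Tropp (2015)\cite{Tropp}) Let $A$ be a sum of independent $p\times p$ matrices, each between $0$ and $aI$. If $\E A\succeq\lambda I$, then $A\succeq\frac\lambda2I$ with probability at least $1-pe^{-\lambda/(8a)}$. If $\E A\preceq\lambda I$, then $A\preceq2\lambda I$ with probability at least $1-pe^{-\lambda/(3a)}$.
\end{lemma}

\section{Examples}\label{examples}
The two examples below are analytical; no simulations are reported.

\subsection{Coefficients with a common direction}
Let $d_1=d_2=s+1$ with $s\ge8$, and let $\Theta_\star^{(k)}=u_ku_k^\top$, where $u_k=\sqrt{1-\gamma^2}\,e_0+\gamma e_k$ and $0<\gamma\le1$. The $u_k$ are linearly independent, so $\mu_\star=1$. By symmetry, $V_1=V_2=I+\frac t\mu\sum_ku_ku_k^\top$, where $t\,u_k^\top V_1^{-1}u_k=1$. The Gram matrix of the $u_k$ has the eigenvalue $\gamma^2$ with multiplicity at least $s-1$. Summing over $k$ gives
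\[
0\le\frac s\mu-(s-1)\frac{t\gamma^2}{\mu+t\gamma^2}\le1.
\]
For $4\le\mu\le s/2$ this forces $t\asymp\gamma^{-2}$. Hence $\|V_1\|_\op\le Cs/\gamma^2$ and
\[
\rho(\mu)\asymp\frac{s^2}{\mu\gamma^2}+\frac{s^2}{\mu^2\gamma^4}.
\]
Up to logarithms, the optimal small-noise error in this range is therefore $M\big(\frac{s^2}{n\gamma^2}+\frac{s^2}{n^2\gamma^4}\big)$. Counting parameters would predict $Ms^2/n$.

Now take $\gamma=\frac12$, standard Gaussian covariates and no noise. Theorem \ref{thm2} with $\mu=4$ and $K=Cs$ recovers $\Theta_\star$ from $O(\log^2s)$ samples, with probability at least $1-1/s$.

Nuclear norm minimization fails here for every $n\le s/2$. Let $h$ be the projection of the all-ones vector onto the kernel of the design matrix. Then $\sum_kh_k=\|h\|^2$, and $\|h\|^2>s/9$ with probability at least $1-e^{-cs}$. Moving in the direction $(-h_ke_0e_0^\top)_k$ does not change the responses. The derivative of $\sum_k\|\Theta^{(k)}\|_\star$ in this direction is
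\[
\sum_k\left(-\tfrac34h_k+\tfrac14|h_k|\right)\le-\tfrac34\|h\|^2+\tfrac14\sqrt s\,\|h\|<0.
\]
So $\Theta_\star$ does not minimize the penalty of \cite{RYC,Kong,LW} among the exact fits.

\subsection{Arbitrary factors after a small perturbation}
Let $\Theta_\star^{(k)}=c_ku_kv_k^\top$ with $c_k\neq0$. Suppose that the $u_k$ and $v_k$ are arbitrary vectors of norm at most one, with independent $\mathcal N(0,\varsigma^2)$ variables added to their entries.

\begin{lemma}
If $\mu\ge72s/(d_1\wedge d_2)+12\log(d/\delta)$, then $\|V_1\|_\op\vee\|V_2\|_\op\le2(1+\varsigma^{-2})$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $S_k=\E u_ku_k^\top$, so that $\varsigma^2I\preceq S_k\preceq(1+\varsigma^2)I$. By Brouwer's theorem, the convex hull of the $S_k$ contains a matrix $W$ with $W=\sum_kt_kS_k/\sum_kt_k$, where $t_k=1/\tr(S_kW^{-1})$. Multiplying by $W^{-1}$ and taking traces gives $\sum_kt_k=s/d_1$.

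The Gaussian vector $\widetilde u_k=W^{-1/2}u_k$ has covariance at most $I$, and $\E\|\widetilde u_k\|^2=1/t_k$. So $\operatorname{Var}\|\widetilde u_k\|^2\le4/t_k$, and $\|\widetilde u_k\|^2\le1/(2t_k)$ with probability at most $16t_k$. The projection $\widetilde P_k$ onto $\widetilde u_k$ therefore satisfies
\[
\sum_k\E\widetilde P_k\preceq\sum_k\left(2t_kW^{-1/2}S_kW^{-1/2}+16t_kI\right)=\frac{18s}{d_1}I\preceq\frac\mu4I.
\]
By Lemma \ref{chernoff}, $\sum_k\widetilde P_k\preceq\frac\mu2I$ except with probability $d_1\delta/d$. Then $2\varsigma^{-2}W$ is a supersolution. The row spaces are treated in the same way.
\end{proof}

Suppose that $1/\varsigma$, $1/\delta$ and $R/\omega$ are polynomial in $sd$. Then Theorem \ref{thm2} applies with
\[
n\asymp\Big(\frac s{d_1\wedge d_2}+\log(sd)\Big)\log^2(sd)
\]
samples, however strongly the unperturbed factors are aligned. Taking $F$ to be the whole space shows that $s/(d_1\wedge d_2)$ samples are necessary.

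\section{Discussions}\label{disc}
Three limitations remain. First, the sample size in Theorem \ref{thm2} contains $\log K$, and thus the logarithms of $R/\omega$ and $\|V_j\|_\op$. Lemma \ref{lem1}(b) keeps the latter polylogarithmic under a mild independence condition, and Theorem \ref{thm3} shows that large $V_j$ reflect real noise amplification. We do not know whether noise-free recovery is possible in polynomial time with a sample size that does not depend on conditioning at all.

Second, the formula $M\rho(\mu)$ is proved only for small noise. Theorem \ref{thm1} holds at every noise level, but we have no matching lower bound at parameters with components below the detection threshold.

Third, the estimator uses the covariance of the covariates. Already for scalar responses, not knowing it makes inference on single coefficients harder when $n\ll s$ (Cai and Guo (2017)\cite{CG}). Whether the Frobenius error $M\rho(\mu)$ can be attained efficiently without it is open.

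\end{document}
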